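\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\AH}{A_{\mathcal H}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Worst-Case Convergence of a Vector-Preserving Sparse Hierarchical Solver:
Sharp Bounds in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical solver GC-constant of Yang, Pouransari and Darve preserves the
constant vector, with the aim of converging independently of the mesh at a fixed
compression tolerance $\epsilon$. We show that no such guarantee holds for all
elimination orderings. For one-dimensional diffusion with $n$ unknowns,
coefficient contrast at most $5/4$ and uniform bisection, the worst-case number of
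GMRES iterations is $\Theta(1+\epsilon^2n)$ in exact arithmetic. The worst case is
over coefficients, right hand sides and orderings for which the factorization
exists. The lower bound is attained with a positive definite preconditioner, on
matrices that are factorized exactly if no vector is preserved and
$\epsilon\le1/5$. For the one-dimensional Poisson matrix, a tolerance of order
$n^{-1/2}$ is necessary and sufficient for the stationary iteration to converge
under every ordering.
\end{abstract}

\section{Introduction}

Discretizing an elliptic PDE with mesh size $h$ gives a sparse symmetric positive
definite (SPD) system
\[
Ax=b,\qquad A\in\mathbb R^{n\times n},
\]
whose condition number grows like $h^{-2}$. Hierarchical solvers precondition it
with an approximate factorization $\AH$. The solver LoRaSp \cite{PCD} obtains $\AH$
by block elimination, and truncates the fill-in between non-adjacent clusters with
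a relative tolerance $\epsilon$. An error that is small relative to $\|A\|$ need not
be small on smooth vectors, so the iteration count can grow with $n$.

A common remedy is to make the factorization exact on selected vectors. Bebendorf,
Bollh\"ofer and Bratsch \cite{BBB13,BBB16} did this for the hierarchical Cholesky
decomposition. They proved spectral equivalence for a tolerance adapted to the
cluster size, and observed that a fixed tolerance also works well. Yang, Pouransari
and Darve \cite{YPD} brought the idea to LoRaSp. Their solvers GC-constant and
GC-eigenvector preserve the constant vector and the lowest eigenvector. With
$\epsilon$ fixed between $0.1$ and $0.3$, both gave nearly constant iteration counts
on Poisson problems. The condition number theorem of \cite{YPD} does not explain
this, because with boundedly many preserved vectors it requires accuracy $O(h^2)$.
This leaves open which tolerance the algorithm needs.

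Later papers changed the algorithm. Chen et al.\ \cite{Ice} scale the fill-in before
compressing it, and point out that the unscaled Schur complement may become
indefinite on ill-conditioned problems. Klockiewicz and Darve \cite{KD} preserve
piecewise polynomials, and note that hierarchical solvers still lack good
convergence guarantees. Hard examples are known for the approximation error of some
hierarchical compression schemes \cite{HSS,Peel}. The closest precedent for our
examples is that incomplete factorizations which preserve row sums can break down
under some orderings \cite{Eij}. We know of no earlier lower bound on the iteration
count of the solvers in \cite{YPD}.

We analyze the full multilevel algorithm as it is stated in \cite{YPD}. All errors
are those produced by its truncated SVD. The algorithm takes the ordering of the
clusters as an input, and parallel versions of LoRaSp determine this ordering in
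part by a coloring \cite{Par}. Our results are as follows.
\begin{enumerate}
\item For one-dimensional diffusion with contrast at most $5/4$ and uniform
bisection, GC-constant is exact for every ordering if $\epsilon\le cn^{-1/2}$. For
any $\epsilon$, GMRES needs $O(1+\epsilon^2n)$ iterations unless the factorization
breaks down (Theorem~\ref{thm:upper}).
\item This is attained for some coefficient, ordering and right hand side, with
$\AH$ positive definite. At fixed $\epsilon$ the count is thus linear in $n$. For the
one-dimensional Poisson matrix with slightly unequal clusters, it can be
$\Omega(\min\{\epsilon^2n,n^{1/4}\})$ (Theorem~\ref{thm:gmres}). LoRaSp factorizes
all these matrices exactly when $\epsilon\le1/5$.
\item For the one-dimensional Poisson matrix with equal clusters and
$\epsilon\ge Cn^{-1/2}$, some ordering gives breakdown or $\Omega(\epsilon^2n)$
negative eigenvalues of $\AH$. If $\epsilon$ is also below an absolute constant, a
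plain four-color ordering does so (Theorem~\ref{thm:indef}).
\item With clusters that are slabs, the examples valid for all $\epsilon$ extend to
insulated ducts in two and three dimensions. On fine enough grids, GC-eigenvector can
likewise break down or be indefinite for the Dirichlet Laplacian on the square or
cube (Theorem~\ref{thm:slab}).
\end{enumerate}
We make no claim about the box partitions in the experiments of \cite{YPD}, or about
the modified solvers of \cite{Ice,KD}.

The failure comes from a mismatch of norms. On a cluster of $m$ points, a point value
is a functional of Euclidean norm $1$, while a difference of two averages has norm
about $m^{-1/2}$. Both matter equally in the energy. Preserving the constant
introduces averages as unknowns, and the SVD can discard their interactions once
$m^{-1/2}$ falls well below $\epsilon$.

Section~\ref{sec:model} describes the model problem. Section~\ref{sec:solver} recalls
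the solver and derives a formula for its fill-in. Section~\ref{sec:error} estimates
the error of one compression, and Section~\ref{sec:conv} proves the lower bounds.
Section~\ref{sec:slab} treats higher dimensions. The appendix proves an interpolation
estimate.

\section{Sparse linear systems}\label{sec:model}

We consider the tridiagonal matrices defined by
\begin{equation}\label{eq:A}
x^TAx=\sum_{e=0}^n\frac{g_e^2}{r_e},\qquad g_e=x_{e+1}-x_e,\qquad
x_0=x_{n+1}=0,\qquad 1\le r_e\le\tfrac54 .
\end{equation}
We call $r_e$ the resistance of edge $e$. The Poisson matrix has $r_e=1$ for all $e$.

On level $0$ the points $1,\dots,n$ are split into $2^L$ consecutive intervals. These
are the leaf super nodes of \cite{YPD}, and we simply call them nodes. Each further
level merges consecutive pairs, so levels are counted from the leaves. The tree is
\emph{uniform} if every leaf has $16$ points, as in the experiments of \cite{YPD}. It
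is \emph{nearly uniform} if every leaf has between $16$ and $20$ points. On level $j$
we write $m=16\cdot2^j$ and number the nodes $1,\dots,N$ from the left. An
\emph{ordering} is a permutation of the nodes on each level.

Throughout, $0<\epsilon<1$, arithmetic is exact, and $\|\cdot\|$ is the Euclidean or
spectral norm. The letters $c$ and $C$ denote positive absolute constants, whose
values may change from line to line.

\section{Hierarchical solver}\label{sec:solver}

\subsection{Factorization}

Node $i$ carries a space $F_i$ of vectors supported on its interval. Its unknowns are
the inner products of $x$ with an orthonormal basis of $F_i$. On level $0$ the space
$F_i$ contains all such vectors, and merging takes direct sums. We use these bases to
regard the current system matrix $M$ and its blocks as $n\times n$ matrices, which
preserves singular values. Let $\phi$ be the preserved vector. It is the vector of
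ones until Section~\ref{sec:slab}. A step at node $s$ has two parts.

\subsubsection*{Compression}
Let $M_{sw}$ be the \emph{far block}, which couples $s$ to all non-adjacent nodes.
Let $P_1$ be the orthogonal projection onto $\spn\{\phi_s,M_{sw}\phi_w\}$, and put
\[
Z=(I-P_1)M_{sw}.
\]
The node \emph{keeps} the range of $P_1$, together with the left singular vectors of
$Z$ whose singular values exceed $\epsilon\|M_{sw}\|$. Let $P$ project onto the kept
space. The error $E=(I-P)M_{sw}$ and its transpose are subtracted from $M$. The step
is \emph{exact} if $E=0$. This is the rule of \cite[Section~6]{YPD}. LoRaSp is the
case $P_1=0$.

\subsubsection*{Elimination}
The unknowns of $s$ orthogonal to the kept space are eliminated, and $F_s$ is
replaced by the kept space. This is equivalent to the extension and elimination steps
of \cite{YPD}, where the black node is a Lagrange multiplier; see also \cite{Par}. The
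factorization \emph{breaks down} if a pivot block is singular.

Changing a Schur complement amounts to changing the corresponding block of the full
matrix. Hence $M$ is always a Schur complement of $\tilde A=A-\sum(E+E^T)$, where the
sum is over the steps made so far. The final $\tilde A$ is $\AH$.

A step at $s$ changes only blocks with both indices in $\{s-2,\dots,s+2\}$. The only
non-adjacent pair for which it can create fill-in is $(s-1,s+1)$. Nodes at distance
two have adjacent parents. By induction,
\begin{equation}\label{eq:sparse}
M_{ij}=0\ \text{ if }|i-j|>2,\qquad
M_{i+1,i-1}=0\ \text{ until node $i$ has been processed.}
\end{equation}

\begin{example}\label{ex:lorasp}
For $\epsilon\le1/5$, LoRaSp is exact on \eqref{eq:A} for every nearly uniform tree
and every ordering. Indeed, suppose that the current unknowns are values of $x$ at
points. Then $M$ is the matrix of a path on those points, with resistances added in
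series. The far block has at most two nonzero entries, in different columns. Each is
$-1/R$ with $m<R<5m$. All nonzero singular values are therefore kept, and the kept
unknowns are again point values.
\end{example}

\subsection{Well-separated interactions}

We now compute the far block of GC-constant. Assign edge $e$ to the node containing
point $e$, and edge $0$ to node $1$. Assume that
\begin{equation}\label{eq:H}
x^T\tilde Ax=g^TH^{-1}g,\qquad
\text{$H$ is SPD and block diagonal over the current nodes.}
\end{equation}
Until an error is made, this holds with $H=\operatorname{diag}(r_e)$. For vectors on
the edges, put $\ip ab=a^THb$ and $|a|^2=\ip aa$.

A vector $v$ on the points $0,\dots,n+1$ with sum zero has the \emph{kernel}
$\hat v_e=\sum_{i>e}v_i$, so that $v^Tx=\hat v^Tg$. Let $\mu_i$ be the vector that
averages over node $i$. For $2\le i\le N$, let $\delta_i$ be the coordinate vector of
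the first point of node $i$. Let $\delta_1$ and $\delta_{N+1}$ be those of the
boundary points $0$ and $n+1$. We adjoin these two vectors to $F_1$ and $F_N$, and
delete the boundary components when forming blocks of $M$.

Fix a node $i$, and let $V_i$ be the space of kernels of the zero-sum vectors in
$F_i$. Let $\Pi$ be the $\ip\cdot\cdot$-orthogonal projection onto $V_i$. Let $k$ and
$\bar k$ be the kernels of $\mu_i-\delta_i$ and $\delta_{i+1}-\mu_i$. On the $j$th
edge of an interior node with $m$ points, they equal $1-j/m$ and $j/m$. Define
$\lambda_i,\rho_i\in F_i$, each of sum one, by requiring that
\[
\mu_i-\lambda_i\ \text{ has kernel }\Pi k,\qquad
\rho_i-\mu_i\ \text{ has kernel }\Pi\bar k .
\]
Then $\xi_i=k-\Pi k$ is the kernel of $\lambda_i-\delta_i$, and
$\eta_i=\bar k-\Pi\bar k$ is the kernel of $\delta_{i+1}-\rho_i$. Put
\[
p_i=|\xi_i|^2,\qquad q_i=|\eta_i|^2,\qquad \chi_i=\ip{\xi_i}{\eta_i}.
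\]
We say that node $i$ \emph{screens} if $\chi_i=0$. Nodes $1$ and $N$ always screen,
since $\xi_1=\eta_N=0$. An interior node is \emph{free} if $F_i=\spn\{\mu_i\}$. A free
node has $\lambda=\rho=\mu$, $p=|k|^2$, $q=|\bar k|^2$ and $\chi=\ip k{\bar k}$.

The quadratic form of $M$ is the minimum of $g^TH^{-1}g$ for given values of the
current unknowns. These values prescribe $a^Tg$ for all $a\in V_i$, and the jumps
\[
d_i=(\lambda_{i+1}-\rho_i)^Tx=(\eta_i+\xi_{i+1})^Tg,\qquad 1\le i<N .
\]
The kernels of the jumps are orthogonal to every $V_j$. They are independent, because
only the $i$th is nonzero on the last edge of node $i$. The minimum under linear
constraints is given by the inverse of their Gram matrix. Therefore
\begin{equation}\label{eq:form}
x^TMx=d^TG^{-1}d+(\text{terms that each involve a single node}),
\end{equation}
where $G$ is tridiagonal with $G_{ii}=q_i+p_{i+1}$ and $G_{i-1,i}=\chi_i$.

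Suppose that $\rho_1$ and $\lambda_N$ have nonzero sums after the boundary components
are deleted. We call these the \emph{boundary sums}. Let $i,\dots,j$ be a maximal run
of nodes that do not screen. The corresponding block of $G$ is irreducible, so the
corner entry of its inverse is nonzero, and
\[
M_{j+1,i-1}=-(G^{-1})_{i-1,j}\,\lambda_{j+1}\rho_{i-1}^T\ne0 .
\]
By \eqref{eq:sparse}, $i=j$ and node $i$ has been processed. Thus $G$ splits into
blocks of order at most two. Inverting them gives the following lemma.

\begin{lemma}\label{lem:far}
Assume \eqref{eq:H} and that the boundary sums are nonzero. Then every unprocessed
node $s$ screens. Its couplings to the left have range in $\spn\{\lambda_s\}$, and
those to the right have range in $\spn\{\rho_s\}$. Its far block is
\begin{equation}\label{eq:far}
M_{sw}=t\,\lambda_sX^T+t'\rho_sY^T,\qquad X=\rho_{s-2},\quad Y=\lambda_{s+2},
\end{equation}
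where $t=t_{s-1}$, $t'=t_{s+1}$, and
\begin{equation}\label{eq:t}
t_i=\frac{\chi_i}{(q_{i-1}+p_i)(q_i+p_{i+1})-\chi_i^2}
\end{equation}
for interior $i$, with $t_i=0$ otherwise.
\end{lemma}

Put $\beta=X^T\phi$ and $\beta'=Y^T\phi$. Each is $1$ or a boundary sum. We call the
step \emph{simple} if $tt'=0$. In that case $M_{sw}\phi_w$ spans the range of $M_{sw}$,
so $Z=0$ and the step is exact. Any exact step keeps the span of $\mu_s$, of
$\lambda_s$ if $t\ne0$, and of $\rho_s$ if $t'\ne0$.

\subsubsection*{Updating a node}
Suppose that a node screens and keeps $\lambda$. Then $\Pi k$ is unchanged, and so are
$\lambda$, $p$ and $\chi=\ip\xi{\bar k}=0$. If the kept space is exactly
$\spn\{\mu,\lambda\}$, projecting $\bar k$ onto $\Pi k$ gives the new values
\begin{equation}\label{eq:keep}
\rho-\mu=\theta(\mu-\lambda),\qquad q=|\bar k|^2-\theta\ip k{\bar k},\qquad
\theta=\frac{\ip k{\bar k}}{|\Pi k|^2}.
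\end{equation}
Next, merge a left node $-$ with a right node $+$. The new space of kernels is the
orthogonal sum $V_-\oplus V_+\oplus\spn\{\eta_-+\xi_+\}$. The new $\eta$ is the
component of $\eta_+$ orthogonal to it. Hence
\begin{equation}\label{eq:merge}
\rho=\rho_++\theta(\lambda_+-\rho_-),\qquad q=q_+-\theta\chi_+,\qquad
\theta=\frac{\chi_+}{q_-+p_+}.
\end{equation}
Both rules also hold with left and right exchanged.

These rules control the boundary sums. On a node with $m'\ge16$ points where
$H=\operatorname{diag}(r_e)$, direct summation gives
\begin{equation}\label{eq:34}
0<\frac{\ip k{\bar k}}{\min\{|k|^2,|\bar k|^2\}}
\le\frac54\cdot\frac{m'+1}{2m'-1}<\frac34 .
\end{equation}
Suppose that $H=\operatorname{diag}(r_e)$ on node $1$, and that the steps inside its
interval were exact steps of the kind just described. Then every node inside this
interval screened or was free. The coefficient of $\delta_1$ in $\rho_1$ starts at
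zero. A step leaves it unchanged, or resets it to $-\theta$ by \eqref{eq:keep} with
$\Pi k=k$. A merge multiplies it by $-\theta$ from \eqref{eq:merge}. In both cases
$0\le\theta<3/4$. The same holds for node $N$, so
\begin{equation}\label{eq:beta}
\tfrac14\le\beta,\beta'\le\tfrac74 .
\end{equation}
By induction, Lemma~\ref{lem:far} and \eqref{eq:beta} apply as long as all steps have
been exact.

\begin{example}\label{ex:sweep}
Process each level from left to right. Every step is simple, so $\AH=A$. The even nodes
keep only $\mu$, and the odd nodes $i\ge3$ keep $\spn\{\mu,\lambda\}$. Note that
$\lambda_i=\delta_i$ whenever $\delta_i\in F_i$. By induction, every interior node
above level $0$ starts with
\[
F=\spn\{\delta,\mu,f\},\qquad f=\mu_+-\mu_- ,
\]
where $\mu_\pm$ average over its children. Such a node is \emph{standard} if its
resistances are constant and its children have equal size.

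Let $R$ be the total resistance of a standard node. Write $\approx$ for equality up to
a factor $1+O(1/m)$ in each coefficient. Then $|k|^2\approx|\bar k|^2\approx R/3$ and
$\ip k{\bar k}\approx R/6$. Apply \eqref{eq:keep} to the left child, where
$\theta\approx1/2$, and then \eqref{eq:merge}, where $\theta\approx2/7$. This gives
\begin{equation}\label{eq:std}
\lambda=\delta,\qquad p=0,\qquad
\rho-\mu\approx\tfrac17(\delta-\mu)+\tfrac67f,\qquad q\approx R/7 .
\end{equation}
If the node then keeps $\spn\{\mu,\delta\}$, its new values are
$\rho\approx\frac32\mu-\frac12\delta$ and $q\approx R/4$. If it keeps
$\spn\{\mu,\rho\}$ instead, then $\theta\approx\frac16/(\frac13-\frac17)=\frac78$ and
its new $p$ is $\approx3R/16$.
\end{example}

\section{Error Estimate}\label{sec:error}

Only steps with $tt'\ne0$ can be inexact. In this section we study such a step,
assuming that all earlier steps were exact. Then $s\pm1$ are free and $t,t'>0$. Since
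$(I-P_1)(t\beta\lambda+t'\beta'\rho)=0$, the matrix $Z$ has rank at most one:
\begin{equation}\label{eq:Z}
Z=\frac{tt'}{t\beta+t'\beta'}\,u\,(\beta Y-\beta'X)^T,\qquad u=(I-P_1)(\rho-\lambda).
\end{equation}

\subsection{Exact compressions}

Let the tree be uniform. We show that $\|Z\|\ge cm^{-1/2}\|M_{sw}\|$ for every
ordering.

Consider an unprocessed interior node. Its space contains the difference $f$ of the
averages over its two halves. On its $j$th edge, $\hat f=2\min\{y,1-y\}$ with $y=j/m$.
Since $|\Pi k|^2\ge2\ip kv-|v|^2$ for $v=\frac34\hat f$, we have
\[
|\Pi k|^2-\ip k{\bar k}\ge\sum_{j=1}^{m-1}r_j\,\psi(j/m),\qquad
\psi(y)=\begin{cases}2y-\frac{17}4y^2,&y\le\frac12,\\[2pt]
\frac74(1-y)^2-(1-y),&y\ge\frac12,\end{cases}
\]
where the edges are numbered within the node. The unweighted sum is
$\sum_j\psi(j/m)=m/48-5/(24m)\ge m/50$. Moreover $\psi\ge-1/7$ everywhere, and
$\psi\ge0$ for $y\le8/17$. Hence
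\begin{equation}\label{eq:dom}
|\Pi k|^2-\ip k{\bar k}\ge\frac m{50}-\frac14\cdot\frac17\cdot\frac{9m}{17}
\ge\frac m{1000}.
\end{equation}
The same holds for $\Pi\bar k$. As the node screens,
$\ip{\Pi k}{\Pi\bar k}=\ip k{\bar k}>0$. So the Gram matrix of $\Pi k$ and $\Pi\bar k$
has smallest eigenvalue at least $m/1000$.

By \eqref{eq:34} and \eqref{eq:dom}, every $\theta$ in \eqref{eq:keep} and
\eqref{eq:merge} lies in $[0,1]$. A step therefore does not increase
$\max_i\max\{\|\lambda_i-\mu_i\|,\|\rho_i-\mu_i\|\}$, and merging increases it by
$O(m^{-1/2})$. These increments are summable over the levels, so
$\|\lambda_i\|,\|\rho_i\|\le C$.

For a free node, $\chi_i$ is of order $m$. The denominator in \eqref{eq:t} is at most
$Cm^2$, and at least the Gram determinant of $k$ and $\bar k$, which is at least $cm^2$.
Thus $t$ and $t'$ are of order $1/m$. Since $X$ and $Y$ have disjoint supports,
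\[
\|M_{sw}\|\le\frac Cm(\|X\|+\|Y\|),\qquad \|Z\|\ge\frac cm\|u\|(\|X\|+\|Y\|).
\]
It remains to bound $\|u\|$. The range of $P_1$ is spanned by $\mu$ and the zero-sum
vector $a(\lambda-\mu)+(1-a)(\rho-\mu)$, for some $0<a<1$. So for some real $\tau$,
\[
u=(1+\tau a)(\mu-\lambda)+(1-\tau(1-a))(\rho-\mu).
\]
One of the two coefficients is at least $1$, which gives $|\hat u|^2\ge m/1000$. Each
entry of $\hat u$ is at most $\sqrt m\|u\|$ in modulus, so
$|\hat u|^2\le\frac54m^2\|u\|^2$. Hence $\|u\|\ge cm^{-1/2}$, as required.

It follows that all steps are exact on the levels with $m\le c\epsilon^{-2}$. At the
start of the first remaining level there are $O(\epsilon^2n)$ nodes, each with at most
$16$ unknowns. All errors act on the sum of their spaces. Finally, a rank-$r$
perturbation of the identity has a minimal polynomial of degree at most $r+1$. We have
proved the following.

\begin{theorem}\label{thm:upper}
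Apply GC-constant to any matrix \eqref{eq:A}, with the uniform tree and any ordering.
If $\epsilon\le cn^{-1/2}$, then $\AH=A$. For any $\epsilon$, unless the factorization
breaks down, $\operatorname{rank}(A-\AH)\le C\epsilon^2n$ and preconditioned GMRES
terminates within $1+C\epsilon^2n$ iterations.
\end{theorem}

\subsection{An inexact compression}\label{sec:inexact}

We next give a configuration in which the ratio $m^{-1/2}$ is attained and the error is
comparable to the energy. Let $m$ be large, and let $s$ be standard with total
resistance $rm$, where $1\le r\le5/4$. Let the four nodes $s\pm1$, $s\pm2$ be interior,
with $m$ points and unit resistances. Assume that $s\pm1$ are free and that $s-2$ has
kept $\spn\{\mu,\delta\}$. We use two choices for node $s+2$.
\begin{itemize}
\item Case I: it has kept $\spn\{\mu,\delta\}$, and $r=1$.
\item Case II: it was standard and has kept $\spn\{\mu,\rho\}$.
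\end{itemize}
Here $\beta=\beta'=1$, but we leave $\beta$ in the next formula for later use. By
\eqref{eq:std}, the range of $P_1$ is spanned by $\mu$ and a vector
\[
y\approx(\delta-\mu)+\frac{6t'}{7t\beta+t'}\,f .
\]
Thus $(I-P_1)\lambda$ and $(I-P_1)\rho$ are multiples of $\tilde f=(I-P_1)f$, and
\begin{equation}\label{eq:omega}
Z=\omega\,\tilde f\,(\beta Y-X)^T,\qquad \omega\approx\frac{6tt'}{7t\beta+t'} .
\end{equation}
We have $\|f\|^2=O(1/m)$ and $f^T(\delta-\mu)=O(1/m)$. Therefore
$\tilde f=f+O(1/m)\,y$, and its kernel $\alpha$ equals $\hat f+O(1/m)$ entrywise on the
edges of $s$ and vanishes elsewhere. The kernel $\gamma$ of $Y-X$ equals $\eta_{s-2}$ on
node $s-2$, equals $1$ on nodes $s-1,s,s+1$, equals $\xi_{s+2}$ on node $s+2$, and
vanishes elsewhere. Consequently
\begin{equation}\label{eq:ag}
|\alpha|^2\approx rm/3,\qquad \ip\alpha\gamma\approx rm/2,\qquad
|\gamma|^2=q_{s-2}+(2+r)m+p_{s+2}.
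\end{equation}
Example~\ref{ex:sweep} gives $q_{s-2}\approx m/4$, $p_s=0$ and $q_s\approx rm/7$.
Substituting in \eqref{eq:t}, \eqref{eq:omega} and \eqref{eq:ag} gives these values, up
to $O(1/m)$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
&$p_{s+2}/m$&$mt$&$mt'$&$m\omega$&$|\gamma|^2/m$\\\midrule
Case I&$0$&$1$&$14/11$&$12/13$&$13/4$\\
Case II&$3/16$&$1$&$56/(25r+49)$&$48/(25r+57)$&$r+39/16$\\
\bottomrule
\end{tabular}
\end{center}
The row of $M_{sw}$ at the first point of $s$ is $\approx tX^T+\frac17t'Y^T$. Hence
$\|M_{sw}\|\ge cm^{-1}\|Y-X\|$, whereas $\|Z\|\le Cm^{-3/2}\|Y-X\|$. This proves the
next lemma.

\begin{lemma}\label{lem:drop}
In Cases I and II, if $m\ge C\epsilon^{-2}$, then $\|Z\|\le\frac\epsilon2\|M_{sw}\|$.
The step then has $E=Z$, and it subtracts $2\omega(\alpha^Tg)(\gamma^Tg)$ from
$x^T\tilde Ax$.
\end{lemma}

Relative to $\sum g_e^2/r_e$, the modified form on the edges has the eigenvalues
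$1-\omega(\ip\alpha\gamma\pm|\alpha||\gamma|)$, and all others equal $1$. The
eigenvectors for these two values are supported on the nodes $s-2,\dots,s+2$. In Case
II the smallest eigenvalue is
\begin{equation}\label{eq:z}
z=\frac{r+57-\sqrt{48r(16r+39)}}{25r+57}+O(1/m).
\end{equation}
The fraction equals $(58-\sqrt{2640})/82>0.08$ at $r=1$. It equals
$(58.25-\sqrt{3540})/88.25<-0.01$ at $r=5/4$. So a small change of $r$ takes the
preconditioner through a singular matrix.

\section{Convergence Analysis}\label{sec:conv}

\subsection{GMRES}

We place many copies of Case II on one level $\ell$, tune their eigenvalues, and order
all other steps so that they are exact. Let level $\ell$ have $m\ge C\epsilon^{-2}$ and
$N\ge64$ nodes. \emph{Mark} any subset of the $N/32$ nodes $s\equiv3\pmod{16}$ in the
middle half of this level. Unmarked nodes have $m$ points and unit resistances. Each
marked node receives its own total resistance $rm$, in one of two ways.
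\begin{itemize}
\item[(a)] It has $m$ points and all its resistances equal $r$. The eigenvalue $z$ in
\eqref{eq:z} is continuous in $r$, so it can be given any value in $(0,1/20]$.
\item[(b)] It has an even number $rm$ of points and unit resistances, and is bisected
as evenly as possible. Then $z$ can be brought within $C/m$ of any value in $(0,1/20]$.
The matrix is the Poisson matrix, and the tree is nearly uniform.
\end{itemize}
We will always choose $z>0$.

\subsubsection*{Levels up to $\ell$}
Process the levels below $\ell$ from left to right, so that all interior nodes of level
$\ell$ are standard. On level $\ell$, sweep from left to right with two changes. Postpone
each marked $s$ to the end of the level, and take its successors in the order
$s+3,s+2,s+1$.

By Lemma~\ref{lem:far}, the steps at unmarked nodes are simple. Node $s-2$ keeps
$\spn\{\mu,\delta\}$, nodes $s-1$, $s+3$ and $s+1$ become free, and $s+2$ keeps
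$\spn\{\mu,\rho\}$. The sweep resumes at the odd node $s+4$ as in
Example~\ref{ex:sweep}. So every marked node is in Case II. The marked steps involve
disjoint blocks, and Lemma~\ref{lem:drop} applies to each. Their kernels have disjoint
supports and each $z$ is positive, so $\tilde A$ remains SPD.

\subsubsection*{Levels $\ell+1$ and $\ell+2$}
On these levels an error may straddle several nodes, so \eqref{eq:H} is unavailable. We
process the nodes by residue modulo $4$, in the order $0,1,3,2$. We compare with a
reference run that has the same ordering but makes the marked steps exactly. All steps
of the reference run on these two levels are simple.

At the start of level $\ell+1$, the two runs differ only within certain triples
$\{4i+1,4i+2,4i+3\}$, none of them first or last. That is, only the spaces of these
nodes, and the blocks with both indices in one triple, can differ. We check that this
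property persists and that all far blocks agree.
\begin{itemize}
\item A node of residue $0$ has the same block row in both runs, so its step makes the
same update.
\item Node $4i+1$ then has the same far block, with range $\spn\{\lambda\}$. It keeps
$\spn\{\mu,\lambda\}$ in both runs. By Lemma~\ref{lem:far} for the reference run, this
space contains the range of all its couplings to the left. The step therefore changes
only blocks within the triple. The same holds for $4i+3$, with $\rho$ in place of
$\lambda$.
\item Node $4i+2$ is left with a zero far block, and its step also stays within the
triple.
\end{itemize}
Each affected triple consists of the level-$\ell$ nodes with residues $1,\dots,6$ modulo
$16$. It lies inside a triple of level $\ell+2$, so the argument applies once more. Thus
$Z=0$ at every step on both levels.

\subsubsection*{Levels above $\ell+2$}
The kernels of each error now lie within one node, so \eqref{eq:H} holds again. On a
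level with at least four nodes, the first and last lie in the outer quarters, which
contain no error. So \eqref{eq:beta} still holds. We process these levels from left to
right, and Lemma~\ref{lem:far} shows that every step is simple. A level with at most two
nodes has no far blocks. We conclude that the only errors are the marked ones, that
$\AH$ is SPD, and that there is no breakdown.

\subsubsection*{Choice of the eigenvalues}
Let $J\ge1$ satisfy $2(J+1)\le N/32$. Mark $J+1$ disjoint pairs $s,s+16$, and use the
same $r$ within each pair. Let $z_j$ be the eigenvalue \eqref{eq:z} of pair $j$, for
$0\le j\le J$. Its two eigenvectors on the edges are translates of each other. Their
difference has sum zero, so it is the vector $g$ of some $x^{(j)}$ that satisfies the
boundary conditions. Then $\AH x^{(j)}=z_jAx^{(j)}$. The normalized vectors
$v_j=Ax^{(j)}/\|Ax^{(j)}\|$ have disjoint supports and satisfy
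$A\AH^{-1}v_j=z_j^{-1}v_j$.

We choose the $z_j$ using the following estimate, which is proved in the appendix.

\begin{lemma}\label{lem:lag}
Put $\nu_0=1$ and $\nu_j=4j^2$ for $1\le j\le J$. Suppose that
$|\tilde\nu_j/\nu_j-1|\le c/J$ for all $j$, with $c$ small enough. Then the Lagrange
basis polynomials of the points $\tilde\nu_j$ satisfy $\sum_j|L_j(0)|\le3$.
\end{lemma}

We aim at $z_j=1/(20\nu_j)$. Construction (a) attains these values exactly.
Construction (b) attains them to the accuracy of Lemma~\ref{lem:lag} if $m\ge CJ^3$.
Let $L_j$ be the Lagrange basis of the points $1/z_j$. A common scaling of the points
does not change $L_j(0)$, so $S=\sum_j|L_j(0)|\le3$.

As in the worst-case analysis of GMRES for normal matrices \cite{LT}, take
$b=\sum_j|L_j(0)|^{1/2}v_j$. For a polynomial $\pi$ of degree at most $J$ with
$\pi(0)=1$, interpolation and the Cauchy--Schwarz inequality give
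\[
1=\sum_jL_j(0)\,\pi(1/z_j)\le S^{1/2}\,\|\pi(A\AH^{-1})b\|,\qquad \|b\|=S^{1/2}.
\]
Thus $\|\pi(A\AH^{-1})b\|\ge\|b\|/3$. From a zero initial guess, the residual of left
or right preconditioned GMRES after at most $J$ iterations has this form. So does that
of preconditioned conjugate gradients.

In (a), take the first level with $m\ge C\epsilon^{-2}$. In (b), take the first with
$m\ge C\max\{\epsilon^{-2},J^3\}$. The condition $2(J+1)\le N/32$ then holds for the
values of $J$ below. If $J=0$, Example~\ref{ex:sweep} suffices.

\begin{theorem}\label{thm:gmres}
Let $0<\epsilon<1$ and let the depth $L$ be arbitrary. Consider the settings
\begin{itemize}
\item[(a)] the uniform tree, a suitable matrix \eqref{eq:A}, and
$J=\lfloor c\epsilon^2n\rfloor$;
\item[(b)] a suitable nearly uniform tree, the Poisson matrix, and
$J=\lfloor c\min\{\epsilon^2n,n^{1/4}\}\rfloor$.
\end{itemize}
In each there are an ordering and a vector $b\ne0$ with the following properties.
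GC-constant does not break down, and $\AH$ is SPD. Starting from zero, the first $J$
iterates of preconditioned GMRES or conjugate gradients all satisfy
$\|b-Ax\|\ge\|b\|/3$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:gmres}(a) concern the same matrices and the same
tree. Together they show that the worst-case iteration count is $\Theta(1+\epsilon^2n)$
for every stopping tolerance below $1/3$.

\subsection{Stationary iteration}

We now take the Poisson matrix and the uniform tree, so nothing is tuned. The
\emph{four-color ordering} processes a level by residue modulo $4$, in the order
$0,1,2,3$. Nodes of one color are at distance at least four, which permits the parallel
processing of \cite{Par}. Let $\ell$ be the first level with $m\ge C\epsilon^{-2}$. The
\emph{mixed ordering} goes from left to right below level $\ell$, and uses four colors
from level $\ell$ on. We treat it first.

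On level $\ell$, the even interior nodes become free, and the interior nodes of residue
$1$ keep $\spn\{\mu,\delta\}$. So every $s\equiv3\pmod4$ with $7\le s\le N-5$ is in Case
I, and Lemma~\ref{lem:drop} applies.

Take two such nodes $s=8i+3$ and $s+4$. Define $g$ to be $1+2\hat f$ on node $s$ and $1$
on node $s+1$. Give it the negatives of these values on nodes $s+4$ and $s+5$, and the
value zero elsewhere. The corresponding vector $x^{(i)}$ is supported on the nodes
$8i+3,\dots,8i+8$. Each half of $g$ has energy $\approx16m/3$. Up to a common sign, it
has $\alpha^Tg\approx7m/6$ and $\gamma^Tg\approx3m$. No other error of level $\ell$
contributes. Hence, at the end of level $\ell$,
\begin{equation}\label{eq:neg}
(x^{(i)})^T\tilde Ax^{(i)}
=2m\Big(\frac{16}3-2\cdot\frac{12}{13}\cdot\frac76\cdot3\Big)+O(1)
=-\frac{88}{39}m+O(1)<0 .
\end{equation}

Later errors cannot change this value. By \eqref{eq:sparse}, an error couples only nodes
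at distance two. In the four-color ordering it never couples $4j+2$ with $4j+4$, because
$4j+3$ is processed after both. On level $\ell+1$ the support of $x^{(i)}$ lies in the
nodes $4i+2,4i+3,4i+4$. On higher levels it lies in at most two adjacent nodes. So
\eqref{eq:neg} holds for $\AH$.

To count negative eigenvalues, take a node of residue $0$ on level $\ell+5$, other than
the last. It consists of four nodes of level $\ell+3$, each of which supports one
$x^{(i)}$. Subtract the vector in the fourth from the vector in the second. By the
preceding paragraph no error up to level $\ell+4$ couples these two vectors. Their
difference has mean zero, and a node of residue $0$ keeps only its mean. So all errors
from level $\ell+5$ on annihilate the difference. Differences taken from distinct nodes
are too far apart to be coupled by $A$ or by earlier errors. We obtain $n/(128m)-1$
mutually $\AH$-orthogonal vectors of negative energy.

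\subsubsection*{Four colors on every level}
Suppose now that all levels use four colors, and that $\epsilon$ is small. As long as
the steps are exact, the nodes of residues $0,1,2$ behave as above. The children of an
odd node have residues $1$ and $2$, so odd interior nodes above level $0$ are standard.
Thus the nodes $s\equiv3\pmod4$ with $7\le s\le N-5$ are again in Case I, and their far
blocks are translates of one another. The only other step that is not simple is at
$s=3$.

We compare the two kinds of step as $m\to\infty$, using \eqref{eq:far},
\eqref{eq:omega} and $\sqrt m\|\tilde f\|\to2$. In Case I, $\|X\|\to1/2$ and $\|Y\|=1$.
At $s=3$ the values of $mt$ and $mt'$ have the same limits, but
$X\approx\frac32\mu_1$. There $\|X\|\to0$, $\beta\to3/2$ and $m\omega\to24/37$. The
limits of $\sqrt m\|Z\|/\|M_{sw}\|$ are therefore
\[
\frac{(24/13)(\sqrt5/2)}{\sqrt{1/4+4/121}}<4\quad\text{in Case I},\qquad
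\frac{72/37}{2/11}>10\quad\text{at }s=3 .
\]
Let $\ell$ now be the first level with an inexact step. By the proof of
Theorem~\ref{thm:upper} it has $m\ge c\epsilon^{-2}$, so $m$ is large. The limits then
show that $m\le32\epsilon^{-2}$, and that all Case I steps of this level discard $Z$. The
argument for the mixed ordering applies from here on, and we obtain the following.

\begin{theorem}\label{thm:indef}
Apply GC-constant to the Poisson matrix with the uniform tree, and let
$n\ge C\epsilon^{-2}$. Use either (a) the mixed ordering, or (b) the four-color ordering
on every level, with $\epsilon\le c$. Then the factorization breaks down, or $\AH$ has at
least $c\epsilon^2n$ negative eigenvalues.
\end{theorem}

\begin{example}
In the second alternative $\AH^{-1}A$ has a negative eigenvalue, so the stationary
iteration $x\mapsto x+\AH^{-1}(b-Ax)$ has spectral radius greater than $1$. For
$\epsilon\le cn^{-1/2}$ it converges in one step, by Theorem~\ref{thm:upper}. The
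tolerance that guarantees convergence for all orderings is thus of order $h^{1/2}$ on
this problem.
\end{example}

\section{Two and three dimensions}\label{sec:slab}

Consider $A\otimes I+I\otimes B$, where $B$ is the discrete Laplacian of a cross-section.
Let each node be a slab, that is, an interval times the whole cross-section. Suppose that
the preserved vector is $\phi\otimes\psi$, where $\psi$ is an eigenvector of $B$.
Diagonalizing $B$ is an orthogonal change of basis within each node. It splits the
algorithm into one-dimensional runs on the matrices $A+\sigma I$, where $\sigma$ ranges
over the eigenvalues of $B$. Only the run belonging to $\psi$ has a preserved vector. The
runs interact only through the threshold $\epsilon\|M_{sw}\|$, which is the largest of
their separate thresholds.

\subsubsection*{Insulated ducts}
Let $B$ be the graph Laplacian of a connected grid, and let $\phi$ and $\psi$ be constant.
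In Theorem~\ref{thm:gmres}, every step has $Z=0$ or discards all of $Z$, so a larger
threshold changes nothing. The same is true of the steps that determine \eqref{eq:neg} in
Theorem~\ref{thm:indef}(a), and the rest of that proof does not involve the threshold.

The other runs have $\sigma>0$. As in Example~\ref{ex:lorasp}, they keep point values,
and their compressions can only delete off-diagonal entries. Deletion and elimination
preserve strict diagonal dominance with a positive diagonal. These runs therefore give
SPD factorizations.

\subsubsection*{GC-eigenvector}
For the Dirichlet Laplacian on the unit square or cube, the lowest eigenvector is
$\phi\otimes\psi$ with $\phi_i=\sin(\pi i/(n+1))$ and $\sigma=O(n^{-2})$. The interval is
the case $\sigma=0$. Fix $\epsilon$, and hence the level $\ell$ and the size $m$ of the
mixed ordering, and let $n\to\infty$. Redefine $\mu_i$ as the restriction of $\phi$ to
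node $i$, scaled to have sum one.

We claim that in the first third of the interval, for large $n$, the steps below level
$\ell$ are exact and follow Example~\ref{ex:sweep}. By \eqref{eq:sparse}, steps in the
right half affect only $O(m)$ points to the left of the middle up to level $\ell$, so we
may ignore them. Suppose that the claim holds before the step at an odd node $i\ge3$. The
values at $\delta_{i-2}$ and $\delta_i$ are current unknowns or boundary values. So the far
block is $\delta_i$ times a row, which is determined by elimination within nodes $i-2$ and
$i-1$.

For $\sigma=0$, the derivation of \eqref{eq:form} and \eqref{eq:keep} applies to the new
$\mu_i$. It shows that the row is $tX^T$, where $X=\mu+\theta(\mu-\delta)$ on node $i-2$
and $t,\theta>0$. For any positive nondecreasing $\phi$, this gives $tX^T\phi>0$. Scale
$\phi$ to have maximum $1$ on the two nodes. By concavity its entries there are at least
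$1/(2m)$, so it ranges over a compact set of positive nondecreasing vectors. The row depends
continuously on this vector and on $\sigma$. Hence $M_{sw}\phi_w\ne0$ for large $n$,
uniformly in $i$.

The step is therefore exact and keeps $\spn\{\mu_i,\delta_i\}$. All couplings of node $i$ to
the left pass through $\delta_i$, so no fill-in is created and node $i+1$ becomes free. This
proves the claim. The same argument handles the residues $0,1,2$ on level $\ell$.

Now place the vector of \eqref{eq:neg} near the point $n/4$. The far blocks at $s$ and $s+4$
are determined by elimination within the nodes $s-2,\dots,s+5$. On these nodes $\phi$ tends to
a constant vector, and $\sigma\to0$. So the far blocks converge to those of Case I. The
projections $P_1$ also converge, since their two spanning vectors are independent in the limit.
By the margin in Lemma~\ref{lem:drop}, both steps discard $Z$ for large $n$. Then the energy
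in \eqref{eq:neg} is negative, and later errors leave it unchanged as before.

\begin{theorem}\label{thm:slab}
Let the nodes be slabs, and let $n$ be the number of cross-sections.
\begin{itemize}
\item[(a)] If $B$ is the graph Laplacian of a connected grid, then
Theorems~\ref{thm:gmres} and~\ref{thm:indef}(a) hold for GC-constant applied to
$A\otimes I+I\otimes B$.
\item[(b)] Apply GC-eigenvector to the standard finite difference Dirichlet Laplacian on the
unit interval, square or cube, with the uniform tree and the mixed ordering. For every
$0<\epsilon<1$ and all sufficiently large $n$, the factorization breaks down or $\AH$ has a
negative eigenvalue.
\end{itemize}
\end{theorem}

\section{Conclusion}

For one-dimensional diffusion with contrast at most $5/4$ and uniform bisection, GC-constant
converges independently of the mesh under all orderings if $\epsilon\le ch^{1/2}$, and this
order cannot be improved. At a fixed tolerance, preserving the constant can turn an exact
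solver into one that needs $\Omega(n)$ iterations. A convergence theorem for fixed $\epsilon$
must therefore restrict the ordering or the partition, or change the compression rule. Whether
a comparable failure occurs for box partitions of the square and the cube remains open.

\appendix
\section{Proof of Lemma \ref{lem:lag}}

The idea of using the squares together with one extra point comes from \v Spalek's dual
polynomial for OR \cite{Spa}, which he credits in part to Buhrman and Szegedy. We need a
version that tolerates perturbations.

For the exact points, Wallis' product gives
$|L_0(0)|=\prod_{i=1}^J4i^2/(4i^2-1)\le\pi/2$. For $j\ge1$,
\[
|L_j(0)|=\frac1{4j^2-1}\prod_{\substack{1\le i\le J\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac2{4j^2-1}\cdot\frac{(J!)^2}{(J-j)!\,(J+j)!}\le\frac2{4j^2-1}.
\]
In general, $|L_j(0)|=\prod_{i\ne j}|1-\tilde\nu_j/\tilde\nu_i|^{-1}$. For small $c$, each
ratio $\nu_j/\nu_i$ is perturbed by a relative amount of at most $3c/J$. Hence
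\[
\Big|1-\frac{\tilde\nu_j}{\tilde\nu_i}\Big|\ge\Big|1-\frac{\nu_j}{\nu_i}\Big|
\Big(1-\frac{3c}J\cdot\frac{\nu_j}{|\nu_i-\nu_j|}\Big),
\]
and the subtracted term is at most $4c\le1/2$. The sum $\sum_{i\ne j}\nu_j/|\nu_i-\nu_j|$ is
at most $1/2$ for $j=0$. For $j\ge1$ it is at most
\[
\frac43+\sum_{1\le i<j}\frac j{j-i}+\sum_{i>j}\frac{j^2}{i^2-j^2}\le Cj(1+\log j).
\]
Since $j\le J$, the perturbation multiplies $|L_j(0)|$ by at most $(ej)^{Cc}$, and
$|L_0(0)|$ by at most $e^{Cc}$. Therefore
\[
\sum_j|L_j(0)|\le\frac\pi2e^{Cc}+\sum_{j\ge1}\frac{2(ej)^{Cc}}{4j^2-1}.
\]
The right side does not depend on $J$, and it tends to $\pi/2+1<3$ as $c\to0$. \qed

\begin{thebibliography}{99}

\bibitem{HSS} N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco and
D. Persson, Quasi-optimal hierarchically semi-separable matrix approximation,
arXiv:2505.16937.

\bibitem{BBB13} M. Bebendorf, M. Bollh\"ofer and M. Bratsch, Hierarchical matrix
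approximation with blockwise constraints, \emph{BIT} 53 (2013).

\bibitem{BBB16} M. Bebendorf, M. Bollh\"ofer and M. Bratsch, On the spectral equivalence of
hierarchical matrix preconditioners for elliptic problems, \emph{Math. Comp.} 85 (2016),
2839--2861.

\bibitem{Ice} C. Chen, L. Cambier, E. G. Boman, S. Rajamanickam, R. S. Tuminaro and E. Darve,
A robust hierarchical solver for ill-conditioned systems with applications to ice sheet
modeling, arXiv:1811.11248.

\bibitem{Par} C. Chen, H. Pouransari, S. Rajamanickam, E. G. Boman and E. Darve, A
distributed-memory hierarchical solver for general sparse linear systems, arXiv:1712.07297.

\bibitem{Peel} T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco and D. Persson,
Near-optimal hierarchical matrix approximation from matrix-vector products,
arXiv:2407.04686.

\bibitem{Eij} V. Eijkhout, Beware of unperturbed modified incomplete factorizations, in
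\emph{Iterative Methods in Linear Algebra}, North-Holland, 1992.

\bibitem{KD} B. Klockiewicz and E. Darve, Sparse hierarchical preconditioners using piecewise
smooth approximations of eigenvectors, arXiv:1907.03406.

\bibitem{LT} J. Liesen and P. Tich\'y, The worst-case GMRES for normal matrices,
\emph{BIT} 44 (2004).

\bibitem{PCD} H. Pouransari, P. Coulier and E. Darve, Fast hierarchical solvers for sparse
matrices using extended sparsification and low-rank approximation, arXiv:1510.07363.

\bibitem{Spa} R. \v Spalek, A dual polynomial for OR, arXiv:0803.4516.

\bibitem{YPD} K. Yang, H. Pouransari and E. Darve, Sparse hierarchical solvers with guaranteed
convergence, arXiv:1611.03189.

\end{thebibliography}

\end{document}
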